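# Complete Metrics Making an Open Mapping of Polish Spaces Uniformly Open

Claude

*Autonomous unpublished manuscript*

**Abstract.** We characterize in topological terms the continuous open surjections between Polish spaces which are uniformly open for some compatible complete metrics. For such a mapping the metrics can even be chosen so that each open ball is carried onto the open ball of the same radius. The fibres need not be compact. When the domain is locally compact and the range is connected, the condition is that the mapping be proper or have no compact fibre.

**Mathematics Subject Classification (2020):** 54C10, 54E50, 54C60, 49J53.

**Key words:** Complete metrics, infinite products, parallel sets, remetrization, submetries, uniform openness.

Openness is a topological property, but the iteration schemes which establish it, such as those of Graves [7], Pták [13] and Khanh [11], use a complete metric and yield a uniform conclusion. Chou and Penot [3] placed these schemes in a topological framework by means of infinite products of relations. Their work suggests a converse question: which open mappings are uniformly open for *some* complete metrics? Equivalently, which ones come under their metric criterion [3, Corollary 2.3] once the metrics are well chosen? We answer this question for continuous open surjections between Polish spaces.

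The closest result we know is due to Banakh and Hryniv [1]. Two sets are called parallel if every point of either one is at the same distance from the other. They prove that a partition of a metrizable space into *compact* sets is parallel for some compatible metric iff it is lower and upper semicontinuous. They need neither separability nor completeness. Our theorem treats arbitrary closed fibres, for complete metrics on Polish spaces. Here upper semicontinuity is no longer necessary, and the topological type of the fibres does not decide the matter (Example 2.6). Two other neighboring results are the characterization of isometrizable group actions by Ben Yaacov and Melleray [2], and the theorem of Hermann [8], with its converse [4], relating complete Riemannian submersions to fibre bundles.

The metric is obtained from an infinite product in which relations are replaced by probability kernels. This tool is presented in Section 1, together with the topological condition. The theorem and its consequences occupy Section 2. Averages of Urysohn functions, couplings, and the use of the Hausdorff distance between fibres as a metric on the range are standard devices.

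## 1. Balanced Covers and Convergent Products of Kernels

Throughout, $X$ and $Y$ are Polish spaces, $f\colon X\to Y$ is a continuous open surjection, $X_y=f^{-1}(y)$ and $\mathbb N=\{1,2,\dots\}$. Given metrics, $U_\varepsilon(x)$ denotes an open ball. As in [3], $f$ is *uniformly open over* $B\subset X$ if for each $\varepsilon>0$ there is $\eta>0$ with $U_\eta(f(x))\subset f(U_\varepsilon(x))$ for all $x\in B$. It is *uniformly open* if this holds with $B=X$. We call $f$ a *submetry* if $f(U_\varepsilon(x))=U_\varepsilon(f(x))$ for all $x$ and $\varepsilon$ (compare [10]; some authors use closed balls, which is more demanding).

A sequence in $X$ *escapes* if it has no convergent subsequence. For a closed set $C\subset X$, let $T(C)$ be the set of limits $\lim f(x_n)$ of images of escaping sequences of $C$. Thus $f$ is proper iff $T(X)=\emptyset$.

**1.1. DEFINITION.** A pair $(C,O)$, with $C$ closed, $O$ open and $C\subset O\subset X$, is *balanced* if there are an open set $V\supset T(C)$ and a continuous function $u\colon f^{-1}(V)\to\mathbb R_+$ which is unbounded on $O\cap X_y$ for every $y\in V$.

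A *balanced cover* is a countable family of balanced pairs $(C_n,O_n)$ such that the $C_n$ cover $X$ and each $O_n$ meets $O_{n'}$ for only finitely many $n'$ (star-finiteness). The sets $O_n$, which we take nonempty, are its *members*.

**1.2. Remarks.** (a) It suffices to find $u$ over some neighborhood of each point of $T(C)$, since such functions can be glued by a partition of unity on the union of these neighborhoods.

(b) If $(C,O)$ is balanced and $F\subset V'\subset Y$, with $F$ closed and $V'$ open, then $(C\cap f^{-1}(F),\,O\cap f^{-1}(V'))$ is balanced.

(c) Let $(\psi_n)$ be a partition of unity subordinate to the members of a balanced cover. The continuous function $h=\sum n\psi_n$ is bounded on a set iff this set is covered by finitely many members, in which case it meets only finitely many members. We call $h$ a *height* of the cover.

**1.3. PROPOSITION.** *Let $X$ and $Y$ carry compatible metrics. Suppose each point of $X$ has a closed neighborhood $B$ such that either $T(B)=\emptyset$, or $B$ is complete and $f$ is uniformly open over $B$. Then every open cover of $X$ is refined by a balanced cover. If one can take $B=X$, then $(X,X)$ is balanced.*

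*Proof.* We first show that $(C,O)$ is balanced whenever $C$ lies in such a set $B$ and $O\supset U_a(C)$ for some $a>0$. This includes the last assertion.

Let $y\in T(C)$, and let $(x_n)$ be an escaping sequence of $C$ with $f(x_n)\to y$. Then $B$ is of the second kind, so by completeness we may assume that $(x_n)$ is $5\varepsilon$-separated, with $0<\varepsilon<a$. Take $\eta$ for this $\varepsilon$. Each fibre over $U_{\eta/2}(y)$ meets $U_\varepsilon(x_n)\subset O$ for all large $n$. Hence the continuous function
$$u=\sum_n n\,\big(2\varepsilon-d(\cdot,x_n)\big)^+ \tag{1}$$
is unbounded on the trace of each of these fibres on $O$, and Remark 1.2(a) applies.

Now refine the given cover by a countable open cover $(\Omega_n)$, each $\Omega_n$ lying in some $B$. The functions $g_n=\min(2^{-n},d(\cdot,X\setminus\Omega_n))$ and $g=\max_n g_n>0$ are 1-Lipschitz. For $n,k\in\mathbb N$ set
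$$C_{n,k}=\{g_n\ge 2^{-k-1},\ g\le 2^{-k}\},\qquad O_{n,k}=\{g_n>2^{-k-2},\ g<2^{-k+1}\}\subset\Omega_n .$$
These pairs are balanced by the first part, and the $C_{n,k}$ cover $X$. The set $O_{n,k}$ is empty for $n\ge k+2$ and lies in $\{2^{-k-2}<g<2^{-k+1}\}$, so the family is star-finite. □

We turn to the tools for the converse. A countable family $(N_j)$ of closed subsets of $X$ is *locally null* if for each $x\in X$ and each neighborhood $G$ of $x$ there is a neighborhood $G'$ of $x$ such that all but finitely many of the $N_j$ which meet $G'$ lie in $G$.

**1.4. LEMMA.** *Let $(N_j)$ be locally null and let $Z$ be a closed set which meets no $N_j$. Let $G\supset Z$ be open, let $b\colon X\to[0,1]$ be continuous and let $\varepsilon>0$. There are continuous $\alpha,\beta\colon X\to[0,1]$, vanishing off $G$, such that:*

(a) *$\beta\le b$, $\beta=b$ on $Z$, and $\alpha=1$ on $Z\cup\{\beta>0\}$;*

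(b) *$\alpha$ and $\beta$ have oscillation at most $\varepsilon$ on each $N_j$;*

(c) *each $N_j$ which meets $\{\alpha>0\}$ lies in $G$.*

*Proof.* At a point of $Z$, the finitely many exceptional sets in the definition of local nullity can be avoided by shrinking $G'$. Taking unions over $Z$ and using normality, we get open sets $G=G^0\supset G^1\supset\dots\supset G^{n+1}\supset Z$ such that $\operatorname{cl}G^{k+1}\subset G^k$ and each $N_j$ meeting $G^{k+1}$ lies in $G^k$.

For $1\le k\le n$ let $a_k\colon X\to[0,1]$ be continuous, equal to 1 on $G^{k+1}$ and to 0 off $G^k$. On each $N_j$ at most two of the $a_k$ are nonconstant. So their mean $\alpha$ has oscillation at most $2/n$ there, and we take $2/n\le\varepsilon$. Clearly (c) holds.

In the same way there is an open set $G^*$, with $Z\subset G^*\subset G^{n+1}$, such that $b$ has oscillation at most $\varepsilon/2$ on each $N_j$ meeting $G^*$. Construct $\gamma$ like $\alpha$, with $G^*$ and $\varepsilon/2$ in place of $G$ and $\varepsilon$, and set $\beta=\gamma b$. □

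Fix a complete compatible metric $\rho\le1$ on $X$. Let $P$ be the space of Borel probability measures on $X$, and $P(N)$ the set of those carried by $N$. We use the following facts [6, Chapter 11]. The Kantorovich metric
$$\kappa(\mu,\mu')=\sup\Big\{\int g\,d(\mu-\mu') : g \text{ is 1-Lipschitz}\Big\}$$
is complete and separable, and it induces weak convergence. It is majorized by $\|\mu-\mu'\|=\sup_A|\mu(A)-\mu'(A)|$. Convergent sequences of $P$ are tight.

We give $P^{\mathbb N}$ the complete metric $D=\sum_k2^{-k}\kappa(\mu_k,\mu'_k)$. For a continuous $\varphi\colon X\to P$ we write $\varphi[\nu]=\int\varphi\,d\nu$, which depends continuously on $\nu$. For mappings into $P^{\mathbb N}$ this notation is used coordinatewise.

Let $(N_j)_{j\in J}$, with $J\subset\mathbb N$, be locally null. Suppose that for each $t\in\mathbb N$ we are given an index $j(t)\in J$ with $j(t)\le t$, an open set $G_t\subset N_{j(t)}$, a point $c_t\in G_t$, a measure $\nu_t\in P(N_{j(t)})$, and continuous functions $0\le\beta_t\le\alpha_t\le1$ vanishing off $G_t$. Set
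$$\sigma_t(x)=(\alpha_t(x)-\beta_t(x))\,\delta_{c_t}+\beta_t(x)\,\nu_t .$$
For $k\in\mathbb N$ define continuous kernels $\varphi^k_t\colon X\to P$ by $\varphi_t^k(x)=\delta_x$ for $t\le k$ and
$$\varphi^k_{t+1}(x)=(1-\alpha_t(x))\,\varphi^k_t(x)+\varphi^k_{j(t)}[\sigma_t(x)]\qquad(t\ge k). \tag{2}$$
The mapping $\Phi_j=(\varphi_j^k)_k$ involves only the data with $t<j$. Finally, for $M\le t\le\infty$ let $\pi_{M,t}=\prod_{M\le s<t}(1-\alpha_s)$, and set
$$\mu_M(x)=\sum_{t\ge M}\pi_{M,t}(x)\,\sigma_t(x)+\pi_{M,\infty}(x)\,\delta_x ,$$
$$A^k_M(x)=\sum_{t\ge M}\pi_{M,t}(x)\,\varphi^k_{\min(j(t),M)}[\sigma_t(x)]+\pi_{M,\infty}(x)\,\varphi^k_M(x).$$

**1.5. PROPOSITION.** *Suppose that*

(P1) *for each $j$ the family $\{G_t: j(t)=j\}$ is locally finite;*

(P2) *$G_s\cap G_t=\emptyset$ whenever $j(t)\le s<t$;*

(P3) *$\alpha_t$ and $\beta_t$ have oscillation at most $2^{-t-2}$ on $N_i$ for each $i>t$.*

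*Then $\varphi^k=\lim_t\varphi^k_t$ exists pointwise, the mapping $\Phi=(\varphi^k)_k\colon X\to P^{\mathbb N}$ is continuous and injective, and*
$$\|\varphi^k(x)-A^k_M(x)\|\le2^{-M}\qquad(M\ge k), \tag{3}$$
$$D\big(\Phi(x),\Phi_{j(t)}[\sigma_t(x)]\big)\le2^{1-t}\qquad\text{if }\alpha_t(x)=1. \tag{4}$$

*Proof.* Fix $x$ and $l>M\ge k$. Consider a Markov chain whose states $(z,i)$ consist of a position and a label. It starts at $(x,l)$ and performs the steps $t=l-1,l-2,\dots,k$. At step $t$, if $i>t$, it jumps with probability $\alpha_t(z)$ to a position chosen according to $\sigma_t(z)$, and then takes the label $j(t)$. In all other cases it stays put. By (2) and induction, if the state after step $t$ is $(z,i)$, the final position has law $\varphi^k_{\min(i,t)}(z)$. Its unconditional law is $\varphi_l^k(x)$.

Consider a second chain, which uses $\sigma_t(x)$ instead of $\sigma_t(z)$ at the steps $t\ge M$. Let $(z,i)$ be its state before such a step $t$. If it has not yet jumped, then $z=x$. Otherwise $i=j(t')$ for some $t'>t$ with $x\in G_{t'}$, and both $x$ and $z$ lie in $N_i$. In that case, if $i>t$, (P3) shows that the transitions of the two chains from $(z,i)$ differ by at most $2^{-t-1}$ for $\|\cdot\|$; if $i\le t$, neither chain moves. So the chains can be coupled to agree with probability at least $1-2^{-M}$.

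When $i\le t$, (P2) gives $\sigma_t(x)=0$. Thus the labels never prevent a jump of the second chain at a step $t\ge M$. Conditioning on the last such jump, we find that its final law is
$$\sum_{M\le t<l}\pi_{M,t}(x)\,\varphi^k_{\min(j(t),M)}[\sigma_t(x)]+\pi_{M,l}(x)\,\varphi^k_M(x),$$
which tends to $A_M^k(x)$ for $\|\cdot\|$ as $l\to\infty$. Since $M$ is arbitrary, $(\varphi^k_l(x))_l$ is a Cauchy sequence, and (3) follows. Taking $M=t$ for the coordinates $k\le t$ yields (4).

Let $G$ be a neighborhood of a point $x_0$ and let $M\in\mathbb N$. By local nullity and (P1), there are a neighborhood $G'\subset G$ of $x_0$ and $L\ge M$ such that
$$t\ge L,\quad G_t\cap G'\ne\emptyset\quad\Longrightarrow\quad j(t)\ge M,\quad N_{j(t)}\subset G .$$
For $x\in G'$, the measure $A_M^k(x)$ is therefore a fixed finite sum of continuous terms plus $\pi_{M,L}(x)\varphi^k_M[\mu_L(x)]$, where $\mu_L(x)\in P(G)$. As $G$ is arbitrarily small and $\varphi^k_M$ is continuous, $A_M^k$ is continuous at $x_0$. By (3), so is $\varphi^k$.

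The same implication shows that $A_k^k(x_0)=\mu_k(x_0)$ belongs to $P(G)$ for large $k$. Hence $\varphi^k(x_0)\to\delta_{x_0}$, and $\Phi$ is injective. □

## 2. Remetrization Criteria

**2.1. THEOREM.** *For a continuous open surjection $f\colon X\to Y$ between Polish spaces the following assertions are equivalent:*

(a) *$f$ is uniformly open for some compatible metrics, the metric of $X$ being complete;*

(b) *$f$ is a submetry for some compatible complete metrics on $X$ and $Y$;*

(c) *the pair $(X,X)$ is balanced, and every open cover of $X$ is refined by a balanced cover.*

*Proof.* Clearly (b) implies (a), and (a) implies (c) by Proposition 1.3. Assume (c). We shall construct a continuous injection $\Phi\colon X\to P^{\mathbb N}$ with the following property.

(∗) *If $(x_r)$ escapes, $f(x_r)\to y$ and $y_r\to y$, then there is a subsequence along which $(\Phi(x_r))$ does not converge and $D(\Phi(x_r),\Phi(z_r))\to0$ for suitable $z_r\in X_{y_r}$.*

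The idea is to send remote parts of each fibre to measures which imitate the escaping sequences of the nearby fibres.

*Step 1: the covers.* Fix a totally bounded compatible metric on $Y$. We choose successively balanced covers $\mathcal F_m$ with heights $h_m$, starting from $\mathcal F_0=\{(X,X)\}$. Let $\mathrm{St}_m(A)$ be the union of the members of $\mathcal F_m$ which meet $A$, and let $\mathrm{St}_m^n$ be the $n$-th iterate of this operation. For $m\ge1$ we require:

(i) the members of $\mathcal F_m$ have $\rho$-diameter at most $2^{-m}$, and each set $\mathrm{St}^4_m(x)$ lies in a member of $\mathcal F_{m-1}$;

(ii) for each $\varepsilon>0$, only finitely many members $O$ of $\mathcal F_m$ have $\operatorname{diam}f(O)>\varepsilon$.

Property (i) holds for every refinement of a sufficiently fine open cover. To get (ii), split the $n$-th pair, by Remark 1.2(b), into finitely many pairs with $\operatorname{diam}f(O)\le1/n$. By (i), $h_m$ is bounded on any set on which $h_{m+1}$ is bounded.

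One more requirement is imposed during the induction. Once $\mathcal F_{m+1}$ is chosen, associate with each $p=(C,O)\in\mathcal F_m$ the closed set
$$T_p=\bigcap_n\operatorname{cl}f\big(C\cap\{h_{m+1}\ge n\}\big)\subset T(C).$$
Let $V,u$ be as in Definition 1.1. Choose a closed set $W_p\subset V$ and a continuous $\tau_p\colon Y\to[0,1]$, equal to 1 on $T_p$, with support in $\operatorname{int}W_p$. Multiplying $u$ by a cut-off function of $f(x)$, we get a continuous function $u_p$ on $X$ which is unbounded on $O\cap X_y$ for each $y\in W_p$. We take $\mathcal F_{m+2}$ so fine that, for every such $p$, $u_p$ is bounded on each member which meets $O$. This is possible because $\mathcal F_m$ is locally finite. Consequently:

(iii) for $p=(C,O)\in\mathcal F_m$ and $y\in W_p$, the function $h_{m+2}$ is unbounded on $O\cap X_y$.

Enumerate the pairs $p$ with $T_p\neq\emptyset$, of all levels $m$, by an initial segment $J$ of $\mathbb N$. Denote their data by $m_j,C_j,O_j,T_j,W_j,\tau_j$.

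Let $(x_r)$ escape, with $f(x_r)\to y$. It is not totally bounded for $\rho$, so some height is unbounded on it. Let $h_{m+1}$ be the first one. The sequence meets only finitely many members of $\mathcal F_m$. Passing to a subsequence, we thus find $j\in J$ with $m_j=m$ such that
$$x_r\in C_j,\qquad h_{m+1}(x_r)\to\infty,\qquad y\in T_j . \tag{5}$$
If $J=\emptyset$, property (∗) is therefore void and we take $\Phi(x)=(\delta_x)_k$. Otherwise choose indices $j(t)\le t$ in such a way that each $j\in J$ occurs infinitely often.

*Step 2: the sets and the functions.* We use Michael's theorem [12]: a lower semicontinuous multifunction with nonempty closed values, from a paracompact space into a completely metrizable space, contains an upper semicontinuous multifunction with nonempty compact values.

Let $j\in J$, let $\theta\colon Y\to\mathbb R$ be continuous, and let $\Omega=O_j\cap\{h_{m_j+2}>\theta\circ f\}$. By (iii) and the openness of $f$, the theorem applies to $y\mapsto\Omega\cap X_y$, from $W_j$ into $\Omega$. The union of the selected values is a set $Z\subset\Omega$, closed in $X$, with $f(Z)=W_j$ and $T(Z)=\emptyset$. The restriction to $Z$ of any continuous function on $X$ is locally bounded over $Y$, hence strictly majorized by $\theta'\circ f$ for some continuous $\theta'$. By increasing $\theta$ we can thus obtain any finite number of disjoint sets of this kind.

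Let $H_t$ be the sum of the $h_m$ with $m\le2+\max\{m_j:j\in J,\ j\le t\}$, and let $\theta_1=1$. Given $\theta_t$, put $j=j(t)$ and choose, as above, disjoint sets
$$Z_{t,1},\dots,Z_{t,t}\subset O_j\cap\{h_{m_j+2}>\theta_t\circ f\},\qquad f(Z_{t,q})=W_j .$$
Let $Z_t$ be their union and pick $c_t\in Z_t$. Then choose a continuous $\theta_{t+1}\ge\theta_t+1$ with
$$\theta_{t+1}\circ f>H_{t+1}\quad\text{on }Z_1\cup\dots\cup Z_t . \tag{6}$$
The open sets
$$G_t=O_j\cap\{h_{m_j+2}>\theta_t\circ f\}\cap\{H_t<\theta_{t+1}\circ f\},\qquad j=j(t),$$
contain $Z_t$. They satisfy (P1), since $\theta_t\ge t$. They satisfy (P2), since for $j(t)\le s<t$ we have $h_{m_{j(t)}+2}\le H_s<\theta_t\circ f$ on $G_s$.

For $j\in J$, $m=m_j$ and $n\ge0$ set
$$N_j^n=\Big(\operatorname{cl}\mathrm{St}^2_m(O_j)\cap\{h_{m+2}\ge\theta_j\circ f+n\}\Big)\cup\Big(\operatorname{cl}\mathrm{St}_{m-1}(O_j)\cap\{h_{m+1}\ge\theta_j\circ f+n\}\Big),$$
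the second part being omitted if $m=0$. As $n$ increases, these nonempty closed sets decrease to the empty set.

Put $N_j=N_j^0$. Then $G_t\subset N_{j(t)}$, and by (6), $N_i\cap Z_t=\emptyset$ for $i>t$. The family $(N_j)$ is locally null. Indeed $\operatorname{diam}N_j\le10\cdot2^{-m_j}$, while the $N_j$ of a given level form a locally finite family because $\theta_j\ge j$.

Let $\xi_t\colon X\to[0,1]$ be continuous and equal to $q/t$ on $Z_{t,q}$. Apply Lemma 1.4 to $(N_i)_{i>t}$, $Z_t$, $G_t$, $b=\xi_t\cdot(\tau_{j(t)}\circ f)$ and $\varepsilon=2^{-t-2}$. We get $\alpha_t,\beta_t$ satisfying (P3) and
$$\alpha_t=1\text{ on }Z_t\cup\{\beta_t>0\},\qquad\beta_t\le\tau_{j(t)}\circ f,\qquad\beta_t=\tfrac qt\,\tau_{j(t)}\circ f\text{ on }Z_{t,q}, \tag{7}$$
$$\alpha_t=0\text{ on }N_i\quad\text{whenever }i>t\text{ and }N_i\not\subset G_t . \tag{8}$$

*Step 3: the measures.* We choose the $\nu_t$ with $j(t)=j$ by induction on $j$. The mapping $\Phi_j$ is already determined, since $j(t)<j$ for $t<j$. For each $n\ge1$ take a maximal $1/n$-separated subset of $P(N_j^n)$ for the continuous pseudometric $D(\Phi_j[\nu],\Phi_j[\nu'])$. Each of these subsets is nonempty and countable. List their disjoint union as $(\nu_t)_{j(t)=j}$. Then:

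(N1) if $j(t_r)=j$ and $t_r\to\infty$, the sequence $(\nu_{t_r})$ does not converge;

(N2) if $\lambda_r\in P(N_j^{n_r})$ and $n_r\to\infty$, then $(\lambda_r)$ does not converge, and there are $t_r\to\infty$ with $j(t_r)=j$ and $D(\Phi_j[\lambda_r],\Phi_j[\nu_{t_r}])\to0$.

In (N2), a limit would be carried by every $N_j^n$, which is impossible; the last assertion follows from maximality. In (N1), either infinitely many terms come from one separated set, or (N2) applies.

Proposition 1.5 now provides a continuous injection $\Phi$.

*Step 4: proof of* (∗). We may assume (5). For each fixed $s\ge j$ we have $H_s(x_r)\to\infty$, while $\theta_{s+1}(f(x_r))$ is bounded. Hence
$$\text{for each }s\ge j,\quad x_r\notin G_s\ \text{ for all large }r. \tag{9}$$

*First case: along a subsequence, $\beta_{t_r}(x_r)>0$ for some $t_r\ge j$ with $j(t_r)=i$ constant.*

By (9), $t_r\to\infty$. By (7), $\alpha_{t_r}(x_r)=1$ and $y$ belongs to the support of $\tau_i$, so $y_r\in W_i$ for large $r$. Choose $q_r\in\{1,\dots,t_r\}$ with
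$$\Big|\beta_{t_r}(x_r)-\frac{q_r}{t_r}\,\tau_i(f(x_r))\Big|\le\frac1{t_r},$$
and pick $z_r\in Z_{t_r,q_r}\cap X_{y_r}$. By (7) and the continuity of $\tau_i$, we have $\|\sigma_{t_r}(x_r)-\sigma_{t_r}(z_r)\|\to0$. So (4) gives $D(\Phi(x_r),\Phi(z_r))\to0$.

Suppose $(\Phi(x_r))$ converged. The $i$-th coordinate of $\Phi_i[\sigma]$ is $\sigma$, so by (4) the measures $\sigma_{t_r}(x_r)$ would converge, and hence be tight. Since $(c_{t_r})$ escapes, this forces $\beta_{t_r}(x_r)\to1$. Then $(\nu_{t_r})$ would converge, contrary to (N1).

*Second case: for each $i$ and all large $r$, one has $\beta_t(x_r)=0$ for all $t\ge j$ with $j(t)=i$.*

Put $\lambda_r=\mu_j(x_r)$. We claim that
$$D(\Phi(x_r),\Phi_j[\lambda_r])\to0, \tag{10}$$
$$\text{for each }n,\quad\lambda_r\in P(N_j^n)\ \text{ for all large }r. \tag{11}$$

To prove (10), fix $k$ and $M\ge\max(j,k)$. Take $r$ so large that $x_r\notin G_s$ for $j\le s<M$ and that the assumption of the present case holds for all $i<j$. Then $\lambda_r=\mu_M(x_r)$ and $\varphi_M^k(x_r)=\varphi_j^k(x_r)$. Let $t\ge M$ be such that $x_r\in G_t$, and put $i=j(t)$.

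- If $i\ge j$, then $x_r\in N_i\setminus G_s$ for $j\le s<\min(i,M)$. By (8), these $\alpha_s$ vanish on $N_i$, which carries $\sigma_t(x_r)$.
- If $i<j$, then $\sigma_t(x_r)$ is carried by $c_t\in G_t$. By (P2), $\alpha_s(c_t)=0$ for $i\le s<j$.

In both situations (2) gives $\varphi^k_{\min(i,M)}[\sigma_t(x_r)]=\varphi_j^k[\sigma_t(x_r)]$. Thus $A_M^k(x_r)=\varphi_j^k[\lambda_r]$. Since $k$ and $M$ are arbitrary, (10) follows from (3).

To prove (11), fix $n$. We first observe that
$$\mathrm{St}^4_{m+1}(x_r)\subset N_j^n\quad\text{for all large }r. \tag{12}$$
Indeed, let $w_r\in\mathrm{St}^4_{m+1}(x_r)$. By (i), $w_r\in\mathrm{St}_m(O_j)$. Since $h_{m+1}(x_r)\to\infty$ and $\mathcal F_{m+1}$ is star-finite, each member of $\mathcal F_{m+1}$ meets these stars for only finitely many $r$. Hence $h_{m+1}(w_r)\to\infty$, so that $h_{m+2}(w_r)\to\infty$. Moreover $f(w_r)\to y$ by (ii), so $\theta_j(f(w_r))$ is bounded. Thus $w_r\in N_j^n$ eventually, which proves (12).

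In particular $x_r\in N_j^n$ for large $r$. If (11) failed, there would be, along a subsequence, indices $t_r\ge j$ with $x_r\in G_{t_r}$ such that $\sigma_{t_r}(x_r)$ is not carried by $N_j^n$. By (9), $t_r\to\infty$. We may suppose that $i_r=j(t_r)$ is constant or tends to infinity.

Suppose $i_r=i$ is constant. Then $\sigma_{t_r}(x_r)$ is eventually carried by $c_{t_r}$. On the sequence $(x_r)$, which lies in $O_i$, the height $h_{m_i}$ is bounded, whereas $h_{m_i+2}(x_r)>t_r$. Comparing with (5), we get $m_i\in\{m,m-1\}$. Now $O_i$ meets $O_j$, $c_{t_r}\in O_i$, and
$$h_{m_i+2}(c_{t_r})>\theta_j(f(c_{t_r}))+t_r-j .$$
So for large $r$ the point $c_{t_r}$ lies in the first part of $N_j^n$ if $m_i=m$, and in the second part if $m_i=m-1$. This is a contradiction.

Suppose $i_r\to\infty$. We have $x_r\in O_{i_r}$, and $(x_r)$ meets only finitely many members of $\mathcal F_0,\dots,\mathcal F_m$. So the level $l=m_{i_r}$ is at least $m+1$ for large $r$. The first part of $N_{i_r}$ then lies in $\mathrm{St}^4_{m+1}(x_r)$. Its second part lies in $\operatorname{cl}\mathrm{St}^2_{l-1}(x_r)$, hence in $\mathrm{St}^4_{m+1}(x_r)$ if $l\ge m+2$. If $l=m+1$, the second part lies in
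$$\operatorname{cl}\mathrm{St}_m^2(O_j)\cap\{h_{m+2}\ge\theta_j\circ f+i_r-j\}.$$
Together with (12), this gives $N_{i_r}\subset N_j^n$ for large $r$, again a contradiction. Thus (11) holds.

We can now apply (N2) to $(\lambda_r)$. This sequence does not converge, so by the $j$-th coordinate of (10) neither does $(\Phi(x_r))$. Let now $(t_r)$ be the sequence given by (N2). Since $y\in T_j\subset\operatorname{int}W_j$, for large $r$ we can pick $z_r\in Z_{t_r,t_r}\cap X_{y_r}$. Then $\alpha_{t_r}(z_r)=1$ and $\beta_{t_r}(z_r)=\tau_j(y_r)\to1$. By (4), $D(\Phi(z_r),\Phi_j[\nu_{t_r}])\to0$. With (N2) and (10), this proves (∗).

*Step 5: the metrics.* Let $e_0\le1$ be a complete compatible metric on $Y$, and set
$$d_0(x,x')=e_0(f(x),f(x'))+D(\Phi(x),\Phi(x')).$$
This is a continuous metric on $X$. If $(x_r)$ is a Cauchy sequence for $d_0$, then $(f(x_r))$ and $(\Phi(x_r))$ converge, so by (∗) no subsequence of $(x_r)$ escapes. Each cluster point is a $d_0$-limit of the sequence, so there is only one, and $(x_r)$ converges in $X$. Hence $d_0$ is compatible and complete.

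Let $e(y,y')\ge e_0(y,y')$ be the Hausdorff distance between $X_y$ and $X_{y'}$ for $d_0$. Suppose $e(\cdot,y)$ is not continuous at $y$. Then there are $\varepsilon>0$, points $y_r\to y$ and points $x_r$ with $f(x_r)\to y$ such that $d_0(x_r,X_{y_r})\ge\varepsilon$. If $(x_r)$ has a cluster point, this contradicts the openness of $f$. If it escapes, this contradicts (∗).

So $e$ is a compatible complete metric on $Y$, and
$$d(x,x')=\max\big(d_0(x,x'),\,e(f(x),f(x'))\big)$$
is a compatible complete metric on $X$ for which $f$ is 1-Lipschitz. If $e(f(x),y)<\varepsilon$, there is $x'\in X_y$ with $d_0(x,x')<\varepsilon$, and then $d(x,x')<\varepsilon$. Thus $f$ is a submetry. □

For the mappings met in analysis, condition (c) takes a much simpler form. We call $f$ *locally proper* if each point has a closed neighborhood $B$ with $T(B)=\emptyset$. This is automatic when $X$ is locally compact.

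**2.2. COROLLARY.** *Suppose $f$ is locally proper and $Y$ is connected. Then the assertions of Theorem 2.1 hold iff $f$ is proper or has no compact fibre.*

*Proof.* By Proposition 1.3, only the pair $(X,X)$ has to be examined. Let $h$ be a height of a balanced cover whose members lie in such neighborhoods $B$. Then $T(\{h\le n\})=\emptyset$ for each $n$. Hence $h$ is unbounded on each noncompact fibre, and $T(X)=\bigcap_n\operatorname{cl}f(\{h\ge n\})$ is closed.

If $f$ is proper, take $V=\emptyset$. If no fibre is compact, take $V=Y$ and $u=h$. Conversely, if $(X,X)$ is balanced, the fibres over $V$ are noncompact. Then $V=T(X)$ is open and closed, so it is $\emptyset$ or $Y$. □

**2.3. COROLLARY.** *Let $X$ be a connected open subset of a separable Banach space. Let $f$ be a $C^1$ mapping of $X$ into a Banach space, with $f'(x)$ surjective for every $x$, and let $Y=f(X)$. Then $f\colon X\to Y$ is a submetry for some compatible complete metrics iff it is proper or has no compact fibre. This is always so if the kernel of some $f'(x)$ is infinite-dimensional.*

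*Proof.* By the Lyusternik–Graves theorem [5, 7], each $x_0\in X$ is the center of a closed ball $B$ such that, for some $c>0$ and all small $\varepsilon$,
$$U_{c\varepsilon}(f(x))\subset f(U_\varepsilon(x))\qquad(x\in B).$$
So $Y$ is open in a separable Banach space, and Proposition 1.3 applies. The dimension of $\ker f'(x)$, finite or $\infty$, is constant by the stability of the semi-Fredholm index [9, Chapter IV, §5]. If it is finite, $f$ is locally equivalent to a projection with finite-dimensional kernel. It is then locally proper, and Corollary 2.2 applies.

If it is infinite, take a $\frac12$-separated sequence $(v_n)$ of unit vectors in $\ker f'(x_0)$. For small $\varepsilon$, the points $x_n=x_0+10\varepsilon v_n$ lie in $B$ and satisfy $\|f(x_n)-f(x_0)\|<c\varepsilon/2$. Each fibre over $U_{c\varepsilon/2}(f(x_0))$ therefore meets every $U_\varepsilon(x_n)$, and the function (1) is unbounded on it. So no fibre is compact, and $(X,X)$ is balanced by Remark 1.2(a). □

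This contrasts with the Riemannian case [8]. The well-known submersion $(s,t)\mapsto s+s^2t$ of $\mathbb R^2$ onto $\mathbb R$ is not a fibre bundle, yet it is a submetry for suitable complete metrics. Critical points are not an obstacle either.

**2.4. COROLLARY.** *Consider a nonconstant entire function on $\mathbb C^n$ as a mapping onto its range. If $n\ge2$, it is a submetry for some compatible complete metrics. If $n=1$, this holds iff it is a polynomial or takes each of its values infinitely often.*

*Proof.* The function is open, so Corollary 2.2 applies. For $n\ge2$ no nonempty fibre is compact. For $n=1$ the compact fibres are the finite ones. Polynomials are proper, and by Picard's theorem any other entire function has an infinite fibre. □

Thus $e^z$ can be made uniformly open by complete metrics, whereas $ze^z$ cannot.

**2.5. Remarks.** (a) The fibres of a submetry are parallel. Conversely, if a complete separable metric space is partitioned into parallel closed sets, the distance between these sets makes the quotient mapping a submetry. The quotient is separable, and it is complete because a sequence with summable steps lifts to one with summable steps. Hence *a partition of a Polish space into closed sets is parallel for some compatible complete metric iff the quotient space is Polish and the quotient mapping is open and satisfies* (c). This is the announced counterpart of [1] for noncompact sets.

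(b) Infinite products of relations reach mappings which no complete metric reaches. Let $X=[0,1]^2\setminus\{(0,0)\}$, $Y=[0,1]$ and $f(y,q)=y$. By Corollary 2.2, assertion (a) of the theorem fails. However, with the usual uniformities, the hypotheses of [3, Theorem 2.2] hold for $S_n=U_{2^{-n}}$ and
$$R_n(y,q)=\{(y,q)\}\cup\big\{(y',\max(q,2^{-n})) : y'\in Y,\ |y'-y|<2^{-n}\big\}.$$
Indeed, the $n$-th step of a trajectory has length at most $2^{1-n}$. Its second coordinate is nondecreasing, and is positive after the first move, so the trajectory converges in $X$.

Finally, the condition on covers cannot be dropped from (c), nor replaced by a condition on the individual fibres.

**2.6. EXAMPLE.** Let $Y=\{0,1\}^{\mathbb N}$. Let $A=\{a_1,a_2,\dots\}$, enumerated without repetition, and $A'$ be disjoint countable dense subsets of $[0,1]$. Let $R\subset Y\times[0,1]$ consist of the points $(y,a_n)$ such that $y$ has at least $n$ ones, and of the points $(y,a')$ such that $a'\in A'$ and $y$ has finitely many ones. This is an $F_\sigma$ set, so its complement $X'$ is Polish. The fibres of $X'$ over $Y$ are dense in $[0,1]$ and homeomorphic to the space $\mathbb I$ of irrationals.

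Let $X$ be the topological sum of $X'$ and $Y\times\mathbb I$, and let $f$ be the projection onto $Y$. Then $f$ is open, all its fibres are homeomorphic to $\mathbb I$, and $(X,X)$ is balanced thanks to the second summand. The projection of $Y\times\mathbb I$ has the same properties and satisfies (b). We show that $f$ does not satisfy (c).

Otherwise some balanced cover refines the cover by the two summands. Since $\mathbb I$ is not $\sigma$-compact, one of its pairs $(C,O)$ with $O\subset X'$ has $C\cap X_{\mathbf 0}$ noncompact, where $\mathbf 0=(0,0,\dots)$. So over some open neighborhood $V$ of $\mathbf 0$ there is a continuous function $u$ which is unbounded on each fibre of $X'$. Let $K$ be the set of points of $V\times[0,1]$ near which $u|_{X'}$ is unbounded. It is closed in $V\times[0,1]$, it lies in $R$, and it meets $\{y\}\times[0,1]$ for each $y\in V$.

We choose cylinders $V\supset B_0\supset B_1\supset\cdots$ such that $B_n$ is defined by a word with exactly $n$ ones and $K$ misses $B_n\times\{a_{n+1}\}$. For $B_0$ take a long word of zeros. For $B_n$ append to the preceding word a one and sufficiently many zeros. This works because $(y,a_{n+1})\notin R$ when $y$ has exactly $n$ ones. The common point $y$ of the $B_n$ has infinitely many ones. The section of $K$ at $y$ is therefore contained in $A$ and misses every $a_n$, although it is nonempty. This is a contradiction.
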